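# Asynchronous schedules: a sharp cube-root law for the diffusion ELBO

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint diffusion gives each token its own noise level, so its evidence lower bound (ELBO) can be evaluated along any monotone path of noise levels. With an exact denoiser and infinitely many steps, all paths give the same bound. We determine how much the choice of path can matter when steps are counted. For data on a finite alphabet in dimension $d$, consider the number of DDPM steps needed to bring the negative ELBO within one nat of the entropy. The best asynchronous schedule improves on the best synchronous one by a factor of at most $\tilde O(d^{1/3})$, and this factor is attained. At entropy $d^\alpha$, the largest speedup has exponent exactly $\min\{\alpha,1/3,1-\alpha\}$. The limit holds for every distribution, and also for matrix-valued noise schedules. The extremal distributions are binary and translation invariant, and their fast schedule is autoregressive over $O(\log d)$ groups of pixels. When the entropy per pixel is bounded below, the speedup is at most a constant, even if the schedule depends on the current sample.

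## 1 Introduction

AsyncPatch (Papa et al., 2026) trains one denoiser over a cube of per-token noise levels. Its ELBO is derived by averaging DDPM bounds over random monotone paths through that cube, and its authors leave open which rule for drawing paths gives the tightest bound. They also use the freedom of path to sample autoregressively and to accelerate regions of low uncertainty.

In the continuous limit, an exact denoiser makes every path tight. A finite path pays for holding the denoiser fixed during each step, and this cost depends on the path. We therefore ask: **how many steps can the best asynchronous path save over the best synchronous one?** Both schedules may be tuned to the data distribution.

One might expect savings only when some regions are easier than others. We find a mechanism that operates even when all pixels have the same role. A diffusion model can resolve much of its uncertainty in a narrow *critical window* of noise levels. If the position of this window varies between samples, a synchronous schedule must take small steps over the whole range of positions. An asynchronous schedule can split the transition into a few transitions whose positions are nearly known in advance.

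Our contributions are the following.

1. We prove a lower bound on the number of steps, in terms of entropy and dimension, for every distribution and every schedule. It limits the speedup to $\tilde O(d^{1/3})$.
2. Its main ingredient is a dimension-free bound on the sharpness of critical windows, valid at arbitrary anisotropic noise levels.
3. We construct translation-invariant distributions that attain the largest speedup, up to logarithms, at every entropy exponent.

## 2 Joint diffusion with finitely many steps

Fix a finite alphabet $\mathcal X\subset[-1,1]$ containing $\pm1$, such as the 256 pixel intensities. Let $x\sim p$ on $\mathcal X^d$. Write $h(x)=-\log p(x)$ for the surprisal and $H=\mathbb E h(x)$ for the entropy. Constants $c,C>0$ depend only on $\mathcal X$, and $d$ is sufficiently large. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$.

A noisy coordinate $\alpha_i x_i+\sigma_i g_i$ can be rescaled to $\gamma_i x_i+\sqrt{\gamma_i}\,g_i$, where $\gamma_i=\alpha_i^2/\sigma_i^2$ is its signal-to-noise ratio (SNR). More generally, for a positive semidefinite matrix $\Gamma$, put

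$$y_\Gamma=\Gamma x+\Gamma^{1/2}g,\qquad \Sigma_\Gamma=\operatorname{Cov}(x\mid y_\Gamma),\qquad \mathcal I(\Gamma)=I(x;y_\Gamma),$$

with $g$ standard Gaussian. A *$K$-step schedule* is a sequence

$$0=\Gamma_0\preceq\Gamma_1\preceq\dots\preceq\Gamma_K=d\,\mathrm{Id},\qquad \Delta_k=\Gamma_{k+1}-\Gamma_k .$$

At the terminal SNR, rounding recovers $x$ except with probability $e^{-cd}$. The schedule is *synchronous* if every $\Gamma_k$ is a multiple of the identity, and *asynchronous* if every $\Gamma_k$ is diagonal.

Given $x$, the noisy states satisfy $y_0=0$ and $y_{k+1}=y_k+\Delta_kx+\Delta_k^{1/2}g_k$. The current state is a sufficient statistic for $x$. The DDPM sampler replaces $x$ in this recursion by a prediction $\hat x_k(y_k)$ and ends with a decoder $q(x\mid y_K)$. Its expected negative ELBO is (Ho et al., 2020; Kingma et al., 2021)

$$\frac12\sum_k\mathbb E\big[(x-\hat x_k)^\top\Delta_k(x-\hat x_k)\big]-\mathbb E\log q(x\mid y_K).$$

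Minimizing over predictions and decoders, and subtracting $H$, gives the *ELBO gap*

$$\mathcal G(p)=\frac12\sum_k\mathbb E\operatorname{tr}(\Delta_k\Sigma_{\Gamma_k})-\mathcal I(d\,\mathrm{Id}).\tag{1}$$

This is the KL divergence between the true and the generated laws of the whole trajectory and output. No network has a smaller gap along the same schedule. Let $K_{\rm sync}(p)$ and $K_{\rm async}(p)$ be the least numbers of steps for which a schedule of the given type has $\mathcal G(p)\le1$.

> **Theorem 1 (Limit on the speedup).** For every $p$ and every $K$-step schedule, diagonal or not,
> $$K\,(1+\mathcal G(p))\ \ge\ c\max\Big\{\frac{H}{d^{1/3}\log d},\ \frac{H^2}{d}\Big\}.\tag{2}$$
> Moreover, $K_{\rm sync}\le C\min\{(1+H)\log d,\ d\}$. Consequently,
> $$\frac{K_{\rm sync}}{K_{\rm async}}\le C\log d\cdot\min\Big\{1+H,\ d^{1/3}\log d,\ \frac dH\Big\}.$$
> If $H\ge\rho d$ with $\rho>0$, the ratio is at most $C/\rho^2$. This last bound also holds when $\Delta_k$ may depend on $y_0,\dots,y_k$.

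The proof is in Appendix B. Inequality (2) holds path by path, so it also covers averages over random paths with at most $K$ steps, whatever their transition probabilities.

> **Theorem 2 (The limit is attained).** Fix $\alpha\in(0,1)$. For every sufficiently large power of two $d$, there is a distribution on $\{\pm1\}^d$, invariant under cyclic shifts, with $H=\Theta(d^\alpha)$ and
> $$K_{\rm sync}=\tilde\Theta(d^\alpha),\qquad K_{\rm async}=\tilde\Theta\big(d^{\max\{0,\ \alpha-1/3,\ 2\alpha-1\}}\big).$$
> The fast schedule generates $\Theta(\log d)$ interlaced groups of coordinates one after another.

The proof is in Appendix C. Up to logarithms, the two theorems give the following picture.

| Entropy $d^\alpha$ | Fewest asynchronous steps | Largest speedup |
|---|---|---|
| $0<\alpha\le1/3$ | $1$ | $d^\alpha$ |
| $1/3\le\alpha\le2/3$ | $d^{\alpha-1/3}$ | $d^{1/3}$ |
| $2/3\le\alpha<1$ | $d^{2\alpha-1}$ | $d^{1-\alpha}$ |

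## 3 Limits and gains of asynchrony

The lemmas of this section are proved in Appendix A.

### 3.1 Two costs that every schedule pays

We use the standard Gaussian-channel identities (Guo et al., 2005; Payaró and Palomar, 2009). For bounded $x$, $\Delta\succeq0$ and $\Gamma_u=\Gamma+u\Delta$,

$$\frac{\mathrm d}{\mathrm du}\mathcal I(\Gamma_u)=\frac12\mathbb E\operatorname{tr}(\Delta\Sigma_{\Gamma_u}),\qquad \frac{\mathrm d}{\mathrm du}\mathbb E\Sigma_{\Gamma_u}=-\mathbb E[\Sigma_{\Gamma_u}\Delta\Sigma_{\Gamma_u}].\tag{3}$$

For symmetric $A,B$, define $\langle A,B\rangle_\Gamma=\mathbb E\operatorname{tr}(A\Sigma_\Gamma B\Sigma_\Gamma)$. This form is positive semidefinite, and it is nonnegative when $A,B\succeq0$. By (3), the gap (1) is a sum over steps, in which a step from $\Gamma$ to $\Gamma+\Delta$ contributes

$$D=\frac12\mathbb E\operatorname{tr}(\Delta\Sigma_\Gamma)-\mathcal I(\Gamma+\Delta)+\mathcal I(\Gamma)=\frac12\int_0^1(1-u)\|\Delta\|_{\Gamma_u}^2\,\mathrm du.\tag{4}$$

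The first cost arises because each step has only $d$ directions in which to deliver information.

> **Lemma 1 (Volume cost).** Every schedule satisfies $K\,\mathcal G(p)\ge\mathcal I(d\,\mathrm{Id})^2/d$. This remains true if $\Delta_k$ depends on $y_0,\dots,y_k$.

For the second cost, we measure progress by the potential

$$\Phi(\Gamma)=2\mathcal I(\Gamma)-\mathbb E\operatorname{tr}(\Gamma\Sigma_\Gamma),\qquad \frac{\mathrm d}{\mathrm du}\Phi(\Gamma_u)=\langle\Gamma_u,\Delta\rangle_{\Gamma_u}\ge0.\tag{5}$$

It starts at zero. By rounding and Fano's inequality, uniformly in $p$,

$$\mathcal I(d\,\mathrm{Id})=H-o(1),\qquad \Phi(d\,\mathrm{Id})=2H-o(1).\tag{6}$$

The slope of $\Phi$ under a common rescaling of all SNRs is $\|\Gamma\|_\Gamma^2$. The next lemma bounds this slope. In particular, a uniform choice among $e^b$ points cannot be resolved in a window of relative width much smaller than $b^{-1/2}$.

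> **Lemma 2 (Critical windows have width).**
> $$R(p):=\sup_{\Gamma\succeq0}\|\Gamma\|_\Gamma^2\ \le\ C\big(1+\mathbb E\,h(x)^{3/2}\big).$$

Cauchy–Schwarz turns this bound on one direction into a bound on steps in every direction.

> **Lemma 3 (Window cost).** If $k\le d^2$ consecutive steps have total gap $D$, then $\Phi$ increases over them by at most $1+\sqrt{8R(p)\,kD\log d}$.

For a uniform distribution on $e^b$ points, these lemmas force $\tilde\Omega(\max\{\sqrt b,\ b^2/d\})$ steps. A synchronous schedule needs at most $\tilde O(b)$. The ratio peaks at $b=d^{2/3}$, which explains the exponent $1/3$. To handle general distributions, we separate likely from unlikely points with the following lemma.

> **Lemma 4 (Revealing a label).** Let $S$ be a finite random variable, jointly distributed with $x$ and independent of the noise. Let $p_s$ be the law of $x$ given $S=s$. For every schedule,
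> $$\sum_s\mathbb P(S=s)\,\mathcal G(p_s)\le\mathcal G(p)+H(S).$$

### 3.2 Aligning critical windows

A *stage* raises a group of coordinates together from SNR $0$ to SNR $d$ while the other SNRs stay fixed. Let $m(\gamma)$ be the group's total minimum mean squared error (MMSE) during the stage. This function is nonincreasing and takes values in $[0,d]$. By (3), a grid $(\gamma_l)$ for the stage has gap

$$\frac12\sum_l\int_{\gamma_l}^{\gamma_{l+1}}\big(m(\gamma_l)-m(\gamma)\big)\,\mathrm d\gamma\ \le\ \frac12\sum_l(\gamma_{l+1}-\gamma_l)\big(m(\gamma_l)-m(\gamma_{l+1})\big).\tag{7}$$

> **Lemma 5 (Predictable transitions are cheap).** Suppose $\int_0^d|m-\varphi|\le A$ for a step function $\varphi$ with at most two jumps. For every $\eta\ge d^{-2}$, the stage can be traversed with gap at most $\eta$ in $C(1+A/\eta)\log d$ steps.

The construction for Theorem 2 gives each sample a hidden type $j$. When the groups are generated in order, the $k$th group has a sharp transition at one of two positions, selected by the $k$th binary digit of $j$. Lemma 5 then applies to every stage. When the groups are generated together, there is one transition, whose position depends on the sum of all their rates. That sum encodes the whole integer $j$, so the synchronous schedule faces exponentially many more windows.

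## 4 Related Work

**Heterogeneous noise levels.** Besides AsyncPatch, separate noise levels are used in Diffusion Forcing (Chen et al., 2024), multimodal diffusion (Rojas et al., 2025) and GUD (Gerdes et al., 2024). Sahoo et al. (2024) show that the ELBO of a learned denoiser depends on a multivariate schedule, and they optimize that schedule. Qian and Cheng (2026) and Lee et al. (2026) report gains from asynchronous schedules in training and generation. To our knowledge, the largest possible saving in steps has not previously been determined.

**Step complexity.** Benton et al. (2024) obtain nearly $d$-linear bounds through stochastic localization. Reeves and Pfister (2025) and Aghapour et al. (2026) give information-theoretic and entropy-based bounds. The synchronous upper bound in Theorem 1 belongs to this line of work, and we claim no novelty for it. Schedules for masked diffusion are optimized by Chen et al. (2025), Wainwright (2026) and Secchi and Zanella (2026).

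**Critical windows.** Li and Chen (2024) analyze critical windows, and Chen and Wang (2026) use them to separate families of diffusion language models. The closest lower bound is that of Xun and Price (2026). They prove that $\tilde\Omega(\sqrt d)$ queries to an approximate score are necessary in the worst case, by hiding the size of a random codebook and hence its window. We borrow the idea of varying the codebook size. Their bound concerns arbitrary algorithms on hard instances with one shared noise level. Inequality (2) concerns the DDPM ELBO, and holds for every distribution, with exact scores and arbitrary matrix-valued noise.

**Tools.** The quantity $\Phi/2$ is a Gaussian log-Sobolev deficit, for which Eldan et al. (2020) give related integral representations. Our construction uses threshold decoding of random codes (see Polyanskiy et al., 2010) and the area argument for the MMSE of good codes (Peleg et al., 2007). It also uses layered Shamir sharing (Shamir, 1979; Farràs et al., 2017).

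## 5 Conclusion

Choosing the path through the cube of noise levels can reduce the steps needed for a tight DDPM ELBO by $\tilde\Theta(d^{1/3})$, and by no more. The full gain is possible for stationary data. For data with a fixed positive entropy per pixel, only a constant factor is available.

These statements concern finite alphabets, exact denoisers and the standard DDPM variances. The ELBO gap bounds the KL error of the output from above, so our lower bounds do not exclude accurate samples from a model with a loose ELBO. A learned denoiser may also be more accurate on some paths than on others. The logarithmic factors are not optimized, and the corresponding exponent for learned variances remains open.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Condition on the past at step $k$. Let $\lambda_{k1},\dots,\lambda_{kd}$ be the eigenvalues of $\Delta_k^{1/2}\operatorname{Cov}(x\mid y_0,\dots,y_k)\Delta_k^{1/2}$, and put $\ell_{ki}=\log(1+\lambda_{ki})$. Gaussians maximize entropy at fixed covariance, so the step reveals at most $\frac12\sum_i\ell_{ki}$ nats about $x$.

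Write $\mathcal I=\mathcal I(d\,\mathrm{Id})$. The chain rule gives $2\mathcal I\le\mathbb E\sum_{k,i}\ell_{ki}$. Hence

$$2\mathcal G\ge\mathbb E\sum_{k,i}(e^{\ell_{ki}}-1-\ell_{ki})\ge\frac12\mathbb E\sum_{k,i}\ell_{ki}^2\ge\frac{2\mathcal I^2}{Kd}.$$

For state-dependent steps, the likelihood of $x$ is still proportional to $\exp(x^\top y_K-d|x|^2/2)$. Given $x$, the vector $y_K-dx$ is a sum of conditionally centered Gaussian increments whose conditional covariances add up to $d\,\mathrm{Id}$. By the exponential martingale, it has law $\mathcal N(0,d\,\mathrm{Id})$. The total information is therefore still $\mathcal I$, and the same argument applies. ∎

### A.2 Proof of Lemma 2

Fix $\Gamma$ and put $v=\Gamma^{1/2}x$. Observing $y_\Gamma$ is equivalent to observing $v+g$.

**Step 1: Third moment of the error.** Let $z=v+\sigma g$ with $\sigma^2\in\{1,2\}$, and let $f_x$ be the density of $z$ given $x$. Draw $x'$ from the posterior, independently of $x$ given $z$, and put $v'=\Gamma^{1/2}x'$. The density of $z$ is at least the geometric mean of $p(x)f_x$ and $p(x')f_{x'}$. Thus the pair has mass function

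$$\mathbb P(x,x')\le\sqrt{p(x)p(x')}\int\sqrt{f_xf_{x'}}=\sqrt{p(x)p(x')}\,e^{-|v-v'|^2/(8\sigma^2)}.$$

It follows that

$$W=\frac{|v-v'|^2}{8\sigma^2}-\frac{h(x)+h(x')}2$$

satisfies $\mathbb Ee^W\le1$, so $\mathbb EW_+^{3/2}\le C$. Both $x$ and $x'$ have law $p$. Jensen's inequality now gives

$$\mathbb E|v-\mathbb E[v\mid z]|^3\le\mathbb E|v-v'|^3\le C(1+\mathbb Eh^{3/2}).\tag{8}$$

**Step 2: Integration by parts.** Split $v+g$ into two observations $z_i=v+\sqrt2\,g_i$, $i=1,2$, with independent noises. Their average is sufficient and has unit noise. Set

$$M_1=\mathbb E[v\mid z_1],\qquad M=\mathbb E[v\mid z_1,z_2],\qquad V=\operatorname{Cov}(v\mid z_1,z_2).$$

Then $\|\Gamma\|_\Gamma^2=\mathbb E\operatorname{tr}V^2$ and $\nabla_{g_2}M=V/\sqrt2$. The vector $v-M_1$ is independent of $g_2$. Gaussian integration by parts in $g_2$ yields

$$\mathbb E\big[|v-M|^2\langle v-M_1,g_2\rangle\big]=-\sqrt2\,\mathbb E\big[(v-M)^\top V(v-M_1)\big]=-\sqrt2\,\mathbb E\operatorname{tr}V^2 .$$

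For the last equality, write $v-M_1=(v-M)+(M-M_1)$ and condition on $(z_1,z_2)$. By Hölder's inequality,

$$\mathbb E\operatorname{tr}V^2\le C\,(\mathbb E|v-M|^3)^{2/3}(\mathbb E|v-M_1|^3)^{1/3}.$$

Apply (8) to both factors. ∎

### A.3 Proof of Lemma 3

Write $R=R(p)$ and $\zeta=d^{-4}$. Consider one step with gap $D'$. By Cauchy–Schwarz and (4),

$$\int_0^{1-\zeta}\langle\Gamma_u,\Delta\rangle_{\Gamma_u}\mathrm du\le\sqrt R\int_0^{1-\zeta}\|\Delta\|_{\Gamma_u}\mathrm du\le\sqrt{2RD'\log(1/\zeta)} .$$

Since $u\Delta\preceq\Gamma_u$, we also have $\langle\Gamma_u,\Delta\rangle_{\Gamma_u}\le R/u$. The rest of the step therefore increases $\Phi$ by at most $2\zeta R$. Summing over the $k$ steps and applying Cauchy–Schwarz again bounds the total increase by

$$\sqrt{8RkD\log d}+2k\zeta R.$$

Finally, $\mathbb Ee^h\le|\mathcal X|^d$, so Lemma 2 gives $R\le Cd^{3/2}$. Hence $2k\zeta R\le1$. ∎

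### A.4 Proof of Lemma 4

Conditioning on $S$ decreases the expected posterior covariance in the semidefinite order, and hence decreases the first term of (1). For the second term, $I(x;y_K)\le I(x;y_K\mid S)+H(S)$. ∎

### A.5 Proof of Lemma 5

Let $E$ consist of $0$, $d$ and the jumps of $\varphi$, and put $\psi(\gamma)=\operatorname{dist}(\gamma,E)$. Between consecutive points of $E$, the function $\varphi$ is constant and $\psi$ vanishes at both ends. Integration by parts gives

$$\int_0^d\psi\,\mathrm d(-m)=\int_0^d\psi'\,(m-\varphi)\,\mathrm d\gamma\le A.$$

Let $\lambda=\min\{1,\eta/A\}$. From the midpoint of each of these intervals, place grid points toward both ends. Divide the distance to the end by $1+\lambda$ each time, until it is at most $d^{-3}$, and then add the endpoint. This uses at most $C\lambda^{-1}\log d$ steps.

Each step either has length at most $d^{-3}$, or has length at most $\lambda$ times the minimum of $\psi$ on it. By (7), twice the gap is at most $\lambda A+d^{-2}\le2\eta$. ∎

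## B Proof of Theorem 1

We first prove (2), by applying the volume cost to unlikely points and the window cost to likely points. We then bound $K_{\rm sync}$. For (2), we may assume $H\ge6$ and $K\le d^2$, since otherwise it follows from $K\ge1$ and $H\le Cd$.

**Step 1: Split by surprisal.** Lemma 1 and (6) give $K\mathcal G\ge cH^2/d$, also for state-dependent steps.

For the other bound, put $B=d^{2/3}$ and $S=\mathbf 1\{h(x)>B\}$. Let $\theta_s=\mathbb P(S=s)$, and let $H_s$ be the entropy of $p_s$. Since $H(S)\le\log2$, Lemma 4 gives

$$1+\mathcal G(p)\ge\theta_s\,\mathcal G(p_s).$$

Also $\theta_0H_0+\theta_1H_1\ge H-\log2$, so $\theta_sH_s\ge H/3$ for at least one $s$.

**Step 2: Unlikely points.** Suppose $\theta_1H_1\ge H/3$. As $H_1\le Cd$, we have $\theta_1\ge c/d$. Therefore

$$H_1=\mathbb E[h\mid S=1]+\log\theta_1\ge B/2.$$

By Lemma 1 and (6),

$$K(1+\mathcal G(p))\ge c\,\theta_1H_1^2/d\ge c\,HB/d=c\,H/d^{1/3}.$$

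**Step 3: Likely points.** Suppose $\theta_0H_0\ge H/3$. Then $H_0\ge2$, and the surprisal under $p_0$ is at most $B$. Lemma 2 gives $R(p_0)\le C\sqrt B\,H_0$. Lemma 3 and (6) give

$$H_0^2\le(2H_0-2)^2\le8R(p_0)\,K\,\mathcal G(p_0)\log d.$$

Hence

$$K(1+\mathcal G(p))\ge \frac{c\,\theta_0H_0}{\sqrt B\log d}\ge\frac{cH}{d^{1/3}\log d}.$$

This proves (2).

**Step 4: Synchronous schedules.** Treat all coordinates as one stage. By (3), $\int_0^dm\le2H$. Lemma 5 with $\varphi=0$ and $\eta=1$ gives $K_{\rm sync}\le C(1+H)\log d$.

Coordinatewise rounding also gives $m(\gamma)\le C_1de^{-c_1\gamma}$. For $j=0,\dots,d-1$, divide $[j,j+1]$ into $\lceil Lde^{-c_1j/2}\rceil$ equal steps. By (7), the gap is at most $C/L$, and there are at most $d+CLd$ steps. A sufficiently large constant $L$ gives $K_{\rm sync}\le Cd$.

Dividing these upper bounds by the lower bounds, together with $K_{\rm async}\ge1$, proves the remaining claims. ∎

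## C Proof of Theorem 2

Section C.1 defines a family of distributions, and Section C.2 chooses the codes in it. Sections C.3 and C.4 bound the two step counts. Section C.5 selects the parameters.

### C.1 The distribution

Let $r$ be the power of two in $[\log_2d,\,2\log_2d)$, and put $n=d/r$. Choose a power of two $J$ and a weight $\theta\in(0,1]$ such that

$$b:=J^2r^7\le d/100,\qquad \theta\sqrt b\ge\log^3d.\tag{9}$$

Set $\omega=Jr^5$, $\beta=J\omega$ and $t=Jr^4/4$.

**Types and rates.** A type is an integer $j\in\{0,\dots,J-1\}$, with binary expansion $j=\sum_{k=1}^rj_k2^{k-1}$. Define

$$e_k=(2r-k)\beta+j_k2^{k-1}\omega,\qquad \delta_k=e_k\log2,\qquad \bar\delta=\frac1r\sum_{k=1}^r\delta_k,$$

and put $e_{r+1}=0$. We record three facts.

1. The $e_k$ lie in $[b/r,\,2b/r]$ for $k\le r$, and $s_k:=e_k-e_{k+1}\ge\beta/2$. Here we use $j_k2^{k-1}\omega\le\beta/2$.
2. For fixed $k$, the rate $\delta_k$ takes at most two values as $j$ varies.
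3. The average $\bar\delta$ is affine in $j$, with slope $\omega\log2/r>2t$.

**Messages and shares.** For each $l=1,\dots,r$, draw an independent uniform polynomial of degree less than $l$ over the field with $2^{s_l}$ elements. These polynomials form the message. Fix $r$ distinct points in each field. The $k$th *share* $u_k$ lists the values of all the polynomials at their $k$th points.

By polynomial interpolation, given any $k-1$ shares, any further share is uniform on a set of size

$$2^{s_k+\dots+s_r}=e^{\delta_k}.\tag{10}$$

The shares determine the message, whose entropy is $r\bar\delta=\Theta(b)$.

**Encoding.** For each type $j$ and index $k$, we will choose an injective code $c_{j,k}$ from share values to $\{\pm1\}^n$. Place $c_{j,k}(u_k)$ on the coordinates congruent to $k$ modulo $r$. Call the resulting law $p_j$. It is uniform on $e^{r\bar\delta}$ points.

With probability $\theta$, draw a uniform type $j$, sample from $p_j$, and apply a uniform cyclic shift. Otherwise output the all-ones vector. The resulting law $p$ is shift invariant. Let $S$ record the type and shift, or the all-ones case. Then

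$$H(S)\le2\log d,\qquad H=\Theta(\theta b).$$

### C.2 Choosing the codes

Let $\kappa(\gamma)$ be the mutual information between a uniform sign and its observation at SNR $\gamma$. By (3),

$$(1-\gamma)/2\le\kappa'(\gamma)\le1/2.\tag{11}$$

For $\delta$ equal to some $\delta_k$ or $\bar\delta$, define $\gamma^\pm(\delta)$ by $n\kappa(\gamma^\pm)=\delta\pm t$. Note that $t=o(\delta)$ and $\delta\le n/50$. Thus $\gamma^\pm\le1/2$, and (11) gives

$$\frac{2(\delta\pm t)}n\le\gamma^\pm\le\frac{4(\delta\pm t)}n,\qquad \gamma^+-\gamma^-\le\frac{8t}n,\qquad n\gamma^+\le2\delta+2t+\frac{C\delta^2}n.\tag{12}$$

> **Lemma 6 (Decoding).** The codes can be chosen injective so that, for every known type, each of the following succeeds with probability at least $1-d^{-10}$.
>
> (a) Recovering a share from its codeword at SNR $\gamma^+(\delta_k)$, given the $k-1$ cyclically preceding shares.
>
> (b) Recovering the message from all $r$ codewords at the common SNR $\gamma^+(\bar\delta)$.

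*Proof.* Draw all codewords independently and uniformly. Since $e_1\le n/50$, all codes are injective with probability tending to one.

At SNR $\gamma=\gamma^+(\delta)$, let $\iota(c;y)$ be the log-ratio of the density of an observation $y$ given codeword $c$ to its density given a uniform word. For the true codeword, $\iota$ has the law of

$$\sum_{i=1}^n\log\frac2{1+e^{-2(\gamma+\sqrt\gamma g_i)}}.$$

This has mean $\delta+t$ and is $2\sqrt{n\gamma}$-Lipschitz in $g$. We have $n\gamma\le Cb/r$ and $t^2r/b=r^2/16$. By Gaussian concentration, the true codeword passes the test $\iota\ge\delta+t/2$ except with probability $e^{-cr^2}$. An independent uniform word has $\mathbb Ee^{\iota}=1$, so it passes with probability at most $e^{-\delta-t/2}$.

For (a), take $\delta=\delta_k$ and test the $e^{\delta_k}$ candidates given by (10). The expected error is at most $e^{-cr^2}+e^{-t/2}$.

For (b), take $\delta=\bar\delta$ and seek a message whose $r$ codewords all pass. Consider the messages whose shares differ from the true ones exactly on a nonempty set $T$. By (10) and the monotonicity of the rates, their number is at most

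$$\exp(\delta_{r-|T|+1}+\dots+\delta_r)\le e^{|T|\bar\delta}.$$

The $|T|$ wrong codewords of such a message are independent of one another and of the observations. It therefore passes with probability at most $e^{-|T|(\bar\delta+t/2)}$. The expected error is at most

$$re^{-cr^2}+(1+e^{-t/2})^r-1.$$

There are at most $J(r^2+1)\le d$ decoding tasks, and each expected error is smaller than every fixed negative power of $d$. Markov's inequality gives the required codes. ∎

### C.3 Every synchronous schedule is slow

**Step 1: Each type has a window.** Fix $j$, and write $\gamma^\pm=\gamma^\pm(\bar\delta)$. Let $\mathcal I_j,\Phi_j,m_j$ denote the information, potential and MMSE of $p_j$ as functions of the common SNR. Lemma 6(b) and Fano's inequality give

$$\mathcal I_j(\gamma^+)\ge r\bar\delta-1,\qquad \Phi_j(\gamma^+)\ge2r\bar\delta-1.$$

Each binary coordinate carries at most $\kappa(\gamma)$ nats, so $\mathcal I_j(\gamma^-)\le r(\bar\delta-t)$. Since $m_j=2\mathcal I_j'$ is nonincreasing, (12) gives

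$$m_j(\gamma^-)\ge\frac{2(rt-1)}{\gamma^+-\gamma^-}\ge\frac d5,\qquad \gamma^-m_j(\gamma^-)\ge\frac25r(\bar\delta-t)\ge\frac b4.$$

Thus $\Phi_j(\gamma^-)\le2r\bar\delta-b/4$. The potential $\Phi_j$ rises by at least $b/4-1$ across the window $[\gamma^-,\gamma^+]$. By fact 3 of Section C.1, the windows of different types are disjoint.

**Step 2: Count the steps.** Take a synchronous schedule with $\mathcal G(p)\le1$ and $K\le d^2$. Let $K_j$ be the number of its steps that meet the interior of window $j$. These steps are consecutive and cover the window, and $\sum_jK_j\le K+J$.

Lemma 2 gives $R(p_j)\le Cb^{3/2}$. Lemma 3 then gives

$$\mathcal G(p_j)\ge\frac{c\sqrt b}{K_j\log d}.$$

A cyclic shift does not change a synchronous gap. By Lemma 4 and the arithmetic–harmonic mean inequality,

$$1+2\log d\ge\frac\theta J\sum_j\mathcal G(p_j)\ge\frac{c\,\theta\sqrt b\,J}{(K+J)\log d}.$$

Hence $K+J\ge c\,\theta\sqrt b\,J/\log^2d$. The second condition in (9) absorbs the term $J$ on the left. Since $J=\sqrt{b/r^7}$, we obtain

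$$K_{\rm sync}=\tilde\Omega(\theta b).\tag{13}$$

### C.4 The autoregressive schedule is fast

Generate the residue classes modulo $r$ in order, with one stage per class. Fix stage $k$. Let $x_{(k)}$ be the class being generated, $y_{(k)}$ its observation at SNR $d$, and $y_{(<k)}$ the observations of the earlier classes. Let $m$ be the MMSE curve of the stage, and let $m^s$ be this curve given $S=s$.

**Step 1: Given the label, the curve is nearly a step.** In the all-ones case, $m^s=0$. Otherwise, class $k$ holds a cyclic shift of one codeword, and the earlier classes hold the $k-1$ cyclically preceding codewords. Write $\gamma^+=\gamma^+(\delta_k)$.

Always $m^s\le n$. The earlier classes can be recovered by rounding, and the codes are injective. Lemma 6(a) therefore gives $m^s(\gamma)\le d^{-8}$ for $\gamma\ge\gamma^+$.

Revealing the earlier classes exactly can only decrease the information carried by $y_{(k)}$. By (3), (10) and Fano's inequality,

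$$\int_0^dm^s=2I(x_{(k)};y_{(k)}\mid y_{(<k)},S=s)\ge2\delta_k-1.$$

Combining these facts with (12),

$$\int_0^d\big|m^s-n\mathbf 1_{[0,\gamma^+)}\big|\le n\gamma^+-2\delta_k+2\le C\Big(t+\frac{b^2}d\Big).$$

**Step 2: Remove the label.** Put $\bar m=\sum_s\mathbb P(S=s)\,m^s$. Then $m\ge\bar m$, and (3) gives

$$\int_0^d(m-\bar m)=2I(S;y_{(k)}\mid y_{(<k)})\le4\log d.$$

Let $\varphi$ be the average over $S$ of the step functions from Step 1, with the zero function in the all-ones case. By fact 2 of Section C.1, it has at most two jumps. Since $t=\sqrt{br}/4$, condition (9) yields

$$\int_0^d|m-\varphi|\le4\log d+C\theta\Big(t+\frac{b^2}d\Big)=\tilde O\Big(\theta\Big(\sqrt b+\frac{b^2}d\Big)\Big).$$

Apply Lemma 5 to each of the $r$ stages with $\eta=1/r$. The total gap is at most one, so

$$K_{\rm async}=\tilde O\Big(\theta\Big(\sqrt b+\frac{b^2}d\Big)\Big).\tag{14}$$

### C.5 Concluding the proof of Theorem 2

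Set

$$b^*=\max\Big\{d^\alpha,\ \min\big\{d^{2/3},\ d^{2\alpha}/\log^6d\big\}\Big\}.$$

Choose the largest power of two $J$ with $b=J^2r^7\le b^*$, and put $\theta=\min\{1,d^\alpha/b\}$. Then $b>b^*/4$ and $\theta b=\Theta(d^\alpha)$.

The first condition in (9) holds because $b^*=o(d)$. If $\theta=1$, the second follows from $b\ge r^7$. If $\theta<1$, it follows from $b\le d^{2\alpha}/\log^6d$.

Thus $H=\Theta(d^\alpha)$, and (13) gives $K_{\rm sync}=\tilde\Omega(d^\alpha)$. The bound (14) is $\tilde O(1)$ for $\alpha\le1/3$, is $\tilde O(d^{\alpha-1/3})$ for $1/3\le\alpha\le2/3$, and is $\tilde O(d^{2\alpha-1})$ for $\alpha\ge2/3$. Theorem 1 supplies the matching upper bound on $K_{\rm sync}$ and the matching lower bound on $K_{\rm async}$. ∎
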